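# An Optimal Local Marčenko–Pastur Law for Normal Scores in Nonparanormal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normal-scores covariance matrix of nonparanormal (Gaussian-copula) data when the dimension is proportional to the sample size $n$. Karamikabir and Arashi identified its limiting spectral distribution as the generalized Marčenko–Pastur law of the latent correlation. They conjectured a convergence rate $n^{-1/2}$ and a local law down to spectral scales $n^{-1+\varepsilon}$. We prove the local law, in averaged and anisotropic form, with the same error bounds as for a Gaussian sample covariance matrix. It holds away from the origin for every latent correlation with spectrum bounded above and below, and it needs no regularity of the limiting density. The convergence rate is $n^{-1+\varepsilon}$, faster than conjectured. We deduce bulk eigenvalue rigidity, bulk eigenvector delocalization, and an expansion of the loss of nonlinear shrinkage that is uniform over data-dependent rules. The proof follows the resolvent along the Doob martingale of the score matrix.

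## 1 Introduction

When the number of variables $p$ is comparable to the number of observations $n$, sample eigenvalues are systematically distorted. Nonlinear shrinkage corrects them one by one (Ledoit and Péché, 2011; Ledoit and Wolf, 2012). The correction is computed from the generalized Marčenko–Pastur law $F_n$ of the population matrix $\Sigma$. If $\Sigma$ has eigenvalues $\sigma_j$ and $\gamma_n=p/n$, this is the probability measure whose Stieltjes transform solves

$$
m(z)=\frac1p\sum_{j=1}^p\frac1{\sigma_j\{1-\gamma_n-\gamma_nzm(z)\}-z},\qquad z\in\mathbb C^+ \tag{1}
$$

(Marčenko and Pastur, 1967; Silverstein, 1995).

For skewed and heavy-tailed data, Karamikabir and Arashi (2026) apply this correction to the normal-scores covariance $\widehat S_n$ and call the resulting estimator MENS. Their main theorem (Theorem 3.4) states that, under a Gaussian copula, the empirical spectral distribution of $\widehat S_n$ converges almost surely to the Marčenko–Pastur limit of the latent correlation. It gives no rate. Their Conjecture 6.1 asks for the rate $n^{-1/2}$ and for a local law at $\operatorname{Im}z\ge n^{-1+\varepsilon}$.

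### 1.1 The problem: ranks at small spectral scales

Local laws for covariance matrices usually rest on independent rows or independent columns. The score matrix has neither. Ranking couples the observations, and the copula couples the variables.

An operator-norm comparison with the sample covariance of the latent data does not reach small scales. The diagonal of $\widehat S_n$ is deterministic, while that of the latent matrix fluctuates at order $n^{-1/2}$. The two matrices are therefore at least about $\sqrt n$ eigenvalue spacings apart.

### 1.2 Why a martingale is the right tool

We reveal the latent observations one at a time and keep the conditional expectation of the final score matrix. Each step adds a new row and revises the earlier rows. The revision has conditional mean zero, and its $j$th column depends on the new observation only through the $j$th coordinate.

The revision is large only in the few columns where the new observation is extreme. A matrix Chernoff inequality for dependent Gaussian columns shows that it acts weakly on vectors with small coordinates. This is enough to carry the resolvent through all $n$ steps.

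### 1.3 Contributions

Write $\widehat m$ for the Stieltjes transform of the spectral distribution of $\widehat S_n$. The following bounds hold with high probability, up to factors $n^\varepsilon$.

1. Away from the origin, $|\widehat m(z)-m(z)|\le 1/(n\operatorname{Im}z)$ down to $\operatorname{Im}z=1/n$. The resolvent also satisfies an anisotropic law (Theorem 3.6).
2. For $\operatorname{Im}z$ bounded below, $|\widehat m-m|\le1/n$. If $\lim p/n\ne1$, the Kolmogorov distance to $F_n$ is also at most $1/n$, which is optimal. Bulk eigenvalues are rigid and bulk eigenvectors are delocalized (Theorem 3.9).
3. If $\lim p/n\ne1$, the Frobenius loss of every shrinkage rule of bounded variation is within $1/n$ of an explicit integral against $F_n$ (Theorem 3.11).

The first two results settle the conjecture, with the centering discussed in Remark 3.10.

### 1.4 Related work and organization

For rank matrices with independent variables, a local analysis was carried out by Bao (2019). With dependent variables, global limits were obtained by Wu and Wang (2022), Li, Wang and Wang (2023), and Bouchaud et al. (2026). Zhao (2026) compares the normal-scores correlation matrix with the latent sample correlation entrywise, at rate $(\log p+\log\log n)/n$.

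For independent observations and general $\Sigma$, optimal local laws on regular spectral domains are due to Knowles and Yin (2017), Fan et al. (2026), and Ma and Misiakiewicz (2026). Latimer and Robinson (2023) and Lin and Pan (2024) derive consequences for shrinkage in that setting. The independence these papers require fails for ranks.

Several ideas in our proof are borrowed. Adding observations one at a time goes back to Marčenko and Pastur (1967). Proving local laws along characteristics is the method of Huang and Landon (2019) and von Soosten and Warzel (2019). Splitting white noise off a well-conditioned Gaussian vector is a device of Barber and Kolar (2018) and Zou and Vershynin (2026), which we iterate in Lemma 3.2. The new part is the control of the rank revisions in Lemma 3.5 and Proposition 3.8.

Section 2 gives the model and the construction. Section 3 states and proves the results. Section 4 discusses what remains open.

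**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the coordinate vectors. We set $\langle A\rangle=n^{-1}\operatorname{tr}A$ and $\operatorname{Im}A=(A-A^*)/(2i)$. Always $\eta=\operatorname{Im}z$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$.

An event holds *with high probability* if, for every $L$, it fails with probability at most $n^{-L}$ for large $n$. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le n^\varepsilon X'$ with high probability for every $\varepsilon>0$. Such bounds are uniform in all indices.

The variables to which we apply conditional expectations have $L^q$ norms at most $C_qn^C$ for every $q$. For them, the Cauchy–Schwarz and Markov inequalities show that $X\prec X'$ implies $\mathbb E[|X|\mid\mathcal G]\prec\mathbb E[X'\mid\mathcal G]+n^{-L}$ for every $L$. We use this rule without comment.

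## 2 The Normal-Scores Covariance

**Definition 2.1** (Liu, Lafferty and Wasserman, 2009). A random vector is *nonparanormal* with latent correlation $\Sigma$ if it is the image of an $N(0,\Sigma)$ vector under strictly increasing coordinate maps $f_1,\dots,f_p$, where $\Sigma$ has unit diagonal.

Let $x_{ij}=f_j(y_{ij})$ be the data. Let $Y$ be the $n\times p$ latent matrix, with rows $y_i^\top$. The rank $R_{ij}$ of $x_{ij}$ in its column is also the rank of $y_{ij}$, so nothing below depends on the $f_j$. Put

$$
\widehat Z_{ij}=\Phi^{-1}\Big(\frac{R_{ij}}{n+1}\Big),\qquad \widehat S_n=\frac1n\widehat Z^\top\widehat Z,\qquad \widehat G(z)=(\widehat S_n-z)^{-1}.
$$

The eigenvalues of $\widehat S_n$ are $\hat\lambda_1\ge\dots\ge\hat\lambda_p$, with orthonormal eigenvectors $\hat u_i$ and empirical distribution $\widehat F$. Thus $\widehat m=p^{-1}\operatorname{tr}\widehat G$.

### 2.1 Assumptions

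The following are in force throughout.

- **(A1)** The observations are i.i.d. nonparanormal with latent correlation $\Sigma$.
- **(A2)** The spectrum of $\Sigma$ lies in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.
- **(A3)** $\gamma_n=p/n\to\gamma\in(0,\infty)$.

These are the assumptions of Karamikabir and Arashi (2026), except that the spectral distribution of $\Sigma$ need not converge.

### 2.2 The deterministic equivalent and the optimal shrinkage function

We use the following standard facts (Silverstein and Choi, 1995; Bai and Silverstein, 2010). The law $F_n$ has mass $(1-1/\gamma_n)_+$ at zero. Its remaining mass lies in $[\sigma_{\min}(1-\sqrt{\gamma_n})^2,\sigma_{\max}(1+\sqrt{\gamma_n})^2]$. On $(0,\infty)$, the function $m$ has continuous boundary values $\breve m$, and $F_n$ has density $\pi^{-1}\operatorname{Im}\breve m$.

Define

$$
b=1-\gamma_n-\gamma_nzm(z),\qquad \rho=-\operatorname{Im}b,\qquad M=(b\Sigma-z)^{-1},\qquad s=\langle\Sigma M\rangle .
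$$

Then $\rho=\gamma_n\int\lambda\eta|\lambda-z|^{-2}dF_n(\lambda)>0$. Equation (1) says that $m=p^{-1}\operatorname{tr}M$, so $bs=\langle I+zM\rangle=1-b$. Hence

$$
b=\frac1{1+s},\qquad |b|^2\operatorname{Im}s=\rho,\qquad \operatorname{Im}M=M^*(\eta+\rho\Sigma)M. \tag{2}
$$

We have $\operatorname{Im}M\succeq0$, and $i\eta M(i\eta)\to-I$ as $\eta\to\infty$. By the Nevanlinna representation, each real symmetric $B$ therefore determines a signed measure $\nu_B$ with

$$
\frac1p\operatorname{tr}BM(z)=\int\frac{d\nu_B(\lambda)}{\lambda-z},\qquad |\nu_B|\le\|B\|F_n. \tag{3}
$$

Let $d_n^*=d\nu_\Sigma/dF_n$. On the positive axis $\rho=\gamma_n\lambda\operatorname{Im}\breve m(\lambda)$. Stieltjes inversion and (2) give the oracle function of Ledoit and Péché (2011):

$$
d_n^*(\lambda)=\frac{\lambda}{|1-\gamma_n-\gamma_n\lambda\breve m(\lambda)|^2}\qquad\text{for }F_n\text{-a.e. }\lambda>0 .
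$$

### 2.3 The martingale construction

Let $\bar y=n^{-1}\sum_iy_i$. We add this mean to the scores and define $Z$ and $\Xi=(\xi_{ij})$ by

$$
Z=\widehat Z+\mathbf 1\bar y^\top=Y+\Xi .
$$

The columns of $\widehat Z$ and of $\Xi$ sum to zero. Column $j$ of $\Xi$ is a permutation-equivariant function of column $j$ of $Y$.

Let $\mathcal F_k=\sigma(y_1,\dots,y_k)$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\tau_k=1-k/n$. Writing $Z_i^\top$ for the rows of $Z$, set

$$
H_k=\frac1n\sum_{i\le k}(\mathbb E_kZ_i)(\mathbb E_kZ_i)^\top,\qquad q_k=\frac{\mathbb E_kZ_k}{\sqrt n}.
$$

Thus $H_0=0$ and $H_n=\widehat S_n+\bar y\bar y^\top$. The rows not yet revealed are represented by

$$
\psi_k=\mathbb E[Z_n\mid\mathcal F_k,y_n],\qquad T_k=\mathbb E_k\psi_k\psi_k^\top\quad(0\le k<n),\qquad T_n=T_{n-1}.
$$

The *revisions* at step $k$ are

$$
V_k=H_k-H_{k-1}-q_kq_k^\top,\qquad U_k=T_k-T_{k-1}.
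$$

The rows of $Y$ are independent. Hence conditioning a function of column $j$ on a set of rows gives another function of column $j$.

## 3 Theoretical Results

We first collect five lemmas. We then prove the local law, the convergence rates and the loss expansion. Fix $\kappa\in(0,1)$, and for $\varepsilon\in(0,1)$ put

$$
\mathbf D=\{z:\ |z|\ge\kappa,\ |\operatorname{Re}z|\le\kappa^{-1},\ n^{-1}\le\eta\le\kappa^{-1}\},\qquad
\mathbf D_\varepsilon=\{z\in\mathbf D:\ n\eta\rho\ge n^\varepsilon\}.
$$

### 3.1 Required lemmas

The first lemma bounds the deterministic quantities.

**Lemma 3.1.** *For $z\in\mathbf D$ and real unit vectors $u$,*

$$
|b|\asymp1,\qquad \eta\lesssim\rho\asymp\operatorname{Im}m\lesssim1,\qquad \|M\|_F^2\asymp n,\qquad 1\lesssim\|Mu\|\lesssim\rho^{-1},
$$

*and $\operatorname{Im}u^\top Mu\asymp\rho\|Mu\|^2$.*

*Proof.* By (2), $\operatorname{Im}s\ge\rho\langle\Sigma^2M^*M\rangle$, so $|b|^2\langle\Sigma^2M^*M\rangle\le1$. Cauchy–Schwarz gives $|1-b|=|bs|\le\sqrt{\gamma_n}$. If $|b|\le\kappa/(2\sigma_{\max})$, then $\|M\|\le2/\kappa$ and $|b|=|1+s|^{-1}\gtrsim1$. Thus $|b|\asymp1$ in all cases.

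It follows that $\|M\|_F^2\lesssim n$ and $\|M^{-1}\|\lesssim1$. Also $\|M\|\le(\sigma_{\min}\rho)^{-1}$. Finally, (2) gives $\rho\asymp\operatorname{Im}s\gtrsim\eta$, and then the estimates of $\operatorname{Im}u^\top Mu$ and $\operatorname{Im}m$. ∎

The second lemma takes the place of independence between the columns $Y_{\cdot j}$.

**Lemma 3.2.** *(a) Let $y\sim N(0,\Sigma)$. For centered square-integrable functions $h_j(y_j)$ with values in a Hilbert space, and real square-integrable $f(y)$,*

$$
\mathbb E\Big\|\sum_jh_j\Big\|^2\le\sigma_{\max}\sum_j\mathbb E\|h_j\|^2,\qquad \sum_j\operatorname{Var}\mathbb E[f\mid y_j]\le\sigma_{\max}\mathbb Ef^2 .
$$

*(b) Let $Q_j=Q_j(Y_{\cdot j})$ be positive semidefinite matrices of a common order at most $n$. If $\|Q_j\|\prec1$ and $\|\sum_j\mathbb EQ_j\|\prec1$, then $\|\sum_jQ_j\|\prec1$.*

*Proof.* (a) Expand $h_j$ in orthonormal Hermite polynomials, with coefficients $h_{jr}$, $r\ge1$. The first expectation equals $\sum_r\sum_{j,l}\Sigma_{jl}^r\,(h_{jr},h_{lr})$. By the Schur product theorem,

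$$
\sigma_{\max}I-\Sigma^{\circ r}=(\sigma_{\max}I-\Sigma)\circ\Sigma^{\circ(r-1)}\succeq0,
$$

which proves the first inequality. For the second, take $h_j=\mathbb E[f\mid y_j]-\mathbb Ef$ and apply Cauchy–Schwarz to $\sum_j\mathbb Eh_j^2=\mathbb E[f\sum_jh_j]$.

(b) Fix $\varepsilon>0$ and set $Q_j$ to zero where $\|Q_j\|>K=n^\varepsilon$. With high probability this changes nothing.

For independent summands, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\|\sum Q_j\|\ge t)\le n(e\mu/t)^{t/K}$ for $t\ge\mu=\|\sum\mathbb EQ_j\|$. In that case the $L^q$ norm of $\|\sum Q_j\|$ is at most $C_q(\mu+K\log n)$.

Let $\mathcal N(r)$ be this $L^q$ norm when the rows have correlation $\Sigma_r=(1-r)\Sigma+rI$. Take $0\le r\le r'\le1$ with $r'-r\le\sigma_{\min}/\sigma_{\max}$. Let $Y^0,Y^1,Y^2$ be independent matrices with i.i.d. centered Gaussian rows of covariances

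$$
\Sigma_r-\sigma_{\min}I,\qquad \sigma_{\min}I,\qquad \sigma_{\min}I+(r'-r)(I-\Sigma).
$$

All three are positive semidefinite. The rows of $Y^0+Y^1$ have covariance $\Sigma_r$, and those of $Y^0+Y^2$ have covariance $\Sigma_{r'}$.

Given $Y^0$, the columns of $Y^0+Y^1$ are independent. Each has the same conditional law as the corresponding column of $Y^0+Y^2$, because $I-\Sigma$ has zero diagonal. So $\mathbb E[\sum Q_j\mid Y^0]$ is the same for both matrices. The conditional Chernoff bound, followed by Jensen's inequality, gives

$$
\mathcal N(r)\le C_q\{\mathcal N(r')+K\log n\}.
$$

A bounded number of such steps leads from $r=0$ to the independent case $r=1$. The law of each column does not depend on $r$, so $\mathcal N(0)\le C_q'(\mu+K\log n)$. Markov's inequality finishes the proof. ∎

The third lemma concerns a single column, so we drop the index $j$. Define the *depth*

$$
t_i=1+n\min\{\Phi(y_i),1-\Phi(y_i)\}.
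$$

The depths are i.i.d. uniform on $[1,1+n/2]$. Replace $y_k$ by an independent copy, mark the resulting quantities with primes, and put $\delta=\xi-\xi'$ and $t_*=\min(t_k,t_k')$.

**Lemma 3.3.** *We have $|\xi_i|\prec t_i^{-1/2}$, $\|\xi\|\prec1$ and $\|\delta\|^2\prec1/t_*$. For $i\ne k$,*

$$
|\delta_i|\prec t_i^{-1}\mathbf 1\{t_i\ge t_*\}+n^{-1}.
$$

*Proof.* Given $y_i$, the variable $R_i-1$ is binomial with parameters $n-1$ and $\Phi(y_i)$. Bernstein's inequality gives $|R_i-(n+1)\Phi(y_i)|\prec\sqrt{t_i}$. In particular $t_i\prec r_i:=\min(R_i,n+1-R_i)$.

We use the bound $(\Phi^{-1})'(u)\lesssim1/\min(u,1-u)$. If $t_i>n^\varepsilon$, then with high probability all points between $\Phi(y_i)$ and $R_i/(n+1)$ are at distance $\gtrsim t_i/n$ from $\{0,1\}$. The mean value theorem gives $|\widehat Z_i-y_i|\prec t_i^{-1/2}$. If $t_i\le n^\varepsilon$, we use $|\widehat Z_i|+|y_i|\prec1$ instead. Since $\varepsilon$ is arbitrary and $\bar y\prec n^{-1/2}$, the bound on $\xi_i$ follows. Bernstein's inequality also gives $\sum_i1/t_i\prec1$, whence $\|\xi\|\prec1$.

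For $i\ne k$, the rank $R_i$ changes only if $y_i$ lies between $y_k$ and $y_k'$. In that case $t_i\ge t_*$, the rank changes by one, and the score changes by $O(1/r_i)$. Together with $\bar y-\bar y'\prec1/n$, this proves the bound on $\delta_i$. Finally, $\delta_k^2\prec1/t_*$ and $\sum_it_i^{-2}\mathbf 1\{t_i\ge t_*\}\le t_*^{-1}\sum_it_i^{-1}\prec1/t_*$. ∎

We restore the column index, resampling the whole row $y_k$ to define $\delta_{ij}$. At step $k$ we use the weights $w_j=1/(nt_{kj})$ and the norm $\|a\|_w^2=\sum_jw_j|a_j|^2$. The weights are independent of $\mathcal F_{k-1}$ and satisfy

$$
n^{-2}\le w_j\le n^{-1},\qquad \mathbb Ew_j\prec n^{-2},\qquad \sum_jw_j\prec n^{-1}. \tag{4}
$$

The last bound is Lemma 3.2(b) for the scalars $nw_j$. Integrating Lemma 3.3 over the unrevealed depths gives

$$
\mathbb E_k\|\delta_{\cdot j}\|^2\prec nw_j,\qquad\text{and for }k<n,\qquad \mathbb E_k\delta_{nj}^2\prec w_j,\quad \mathbb E_k\xi_{nj}^2\prec n^{-1}. \tag{5}
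$$

The last estimate includes $k=0$. The fourth lemma treats the new row.

**Lemma 3.4.** *(a) We have $\mathbb E_{k-1}q_kq_k^\top=T_{k-1}/n$. For $\mathcal F_{k-1}$-measurable complex vectors $a$ and matrices $B$,*

$$
a^\top q_k\prec n^{-1/2}\|a\|,\qquad q_k^\top Bq_k-\langle T_{k-1}B\rangle\prec n^{-1}\|B\|_F .
$$

*(b) We have $\|T_k\|\prec1$ and $\|T_0-\Sigma\|\prec1/n$. With high probability, $T_k\succeq\frac12\sigma_{\min}I$ and $\|\widehat S_n\|\le\|H_n\|\lesssim1$.*

*Proof.* (a) Exchanging rows $k$ and $n$ shows that $\sqrt nq_k$ and $\psi_{k-1}$ have the same law given $\mathcal F_{k-1}$. This proves the identity.

By Lemma 3.3 and (4), $\|\sqrt nq_k-y_k\|^2\prec\sum_j1/t_{kj}\prec1$. Gaussian concentration gives $a^\top y_k\prec\|a\|$. It also shows that $y_k^\top By_k-\operatorname{tr}\Sigma B$, $\|By_k\|$ and $\|B^\top y_k\|$ are $O_\prec(\|B\|_F)$. The linear bound follows, and so does $nq_k^\top Bq_k-\operatorname{tr}\Sigma B\prec\|B\|_F$. Subtracting the conditional mean gives the quadratic bound.

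(b) Given $\mathcal F_k$, the $j$th coordinate of $\psi_k-y_n$ is a function of $y_{nj}$. By (5), its second moment is $O_\prec(1/n)$. Thus $\mathbb E_k\|\psi_k-y_n\|^2\prec1$, and $\|T_k\|\prec1$. By Lemma 3.2(a), the conditional covariance of $\psi_k-y_n$ has norm $O_\prec(1/n)$. Since $T_k$ dominates the conditional covariance of $\psi_k$, the lower bound follows.

For $k=0$ the vector $\psi_0$ is centered. Gaussian regression gives $\|T_0-(1+2\alpha)\Sigma\|\prec1/n$, where $\alpha=\mathbb Ey_{nj}\xi_{nj}$. Moreover,

$$
1+2\alpha+\mathbb E\xi_{nj}^2=\mathbb EZ_{nj}^2=\frac1n\sum_{r=1}^n\Phi^{-1}\Big(\frac r{n+1}\Big)^2+\frac1n=1+O\Big(\frac{\log n}n\Big).
$$

The last step compares the sum with the integral of $(\Phi^{-1})^2$, which is monotone on each half of $(0,1)$. Hence $\alpha\prec1/n$.

Each column of $\Xi$ is exchangeable with sum zero, so $\|\mathbb E\xi_{\cdot j}\xi_{\cdot j}^\top\|=\mathbb E\|\xi_{\cdot j}\|^2/(n-1)\prec1/n$. Lemma 3.2(b) gives $\|\Xi\|\prec1$. As $\|Y\|\lesssim\sqrt n$ with high probability, the last claim follows. ∎

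The fifth lemma controls the revisions.

**Lemma 3.5.** *Let $B$ and $a$ be $\mathcal F_{k-1}$-measurable and complex. For $N\in\{V_k,U_k\}$,*

$$
\|N\|_F\prec n^{-1/2},\qquad \|\mathbb E_{k-1}N\|\prec n^{-2},\qquad \mathbb E_{k-1}|\operatorname{tr}BN|^2\prec n^{-2}\|B\|_F^2. \tag{6}
$$

*For $N\in\{V_k,\tau_kU_k\}$,*

$$
\mathbb E_{k-1}\|Na\|^2\prec n^{-2}\|a\|^2, \tag{7}
$$

*and, simultaneously for all $a_1,a_2\in\mathbb C^p$,*

$$
|a_1^\top Na_2|\prec\|a_1\|\,\|a_2\|_w+\|a_1\|_w\,\|a_2\|. \tag{8}
$$

*Proof.* Put $c_j=n^{-1/2}(\mathbb E_k\delta_{ij})_{i\ne k}\in\mathbb R^{n-1}$. By (5), $\|c_j\|^2\prec w_j$. We proceed in three steps.

*(i) A common form.* Both revisions can be written as $P^*D+D^*P+D^*D$, where $P$ and $D$ are linear maps from $\mathbb R^p$ into a Hilbert space. Write $D_j=De_j$.

- For $V_k$, the space is $\mathbb R^{k-1}$. Here $P=n^{-1/2}(\mathbb E_{k-1}Z_{ij})_{i<k}$, and $D_j$ consists of the first $k-1$ coordinates of $c_j$.
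- For $U_k$ with $k<n$, the space consists of the square-integrable functions of $y_n$. Here $Pa=a^\top\psi_{k-1}$ and $D_j=\mathbb E[\delta_{nj}\mid\mathcal F_k,y_n]$. The case $U_n=0$ is trivial.

In both cases $P$ is $\mathcal F_{k-1}$-measurable, and $\|P\|\prec1$ by Lemma 3.4(b). Given $\mathcal F_{k-1}$, the vector $D_j$ is a centered function of $y_{kj}$ alone. By (5), $\|D_j\|^2\prec w_j$.

Now (4) and Lemma 3.2(a) give

$$
\|D\|_F^2\prec n^{-1},\qquad \|\mathbb E_{k-1}D^*D\|\prec n^{-2},\qquad \mathbb E_{k-1}|\operatorname{tr}BP^*D|^2\prec n^{-2}\|B\|_F^2 .
$$

For the last bound, write $\operatorname{tr}BP^*D=\sum_j(PB^\top e_j,D_j)$. Since also $|\operatorname{tr}BD^*D|\le\|B\|_F\|D\|_F^2$, we obtain (6).

Given these estimates, (7) and (8) follow from

$$
\|\mathbb E_{k-1}DD^*\|\prec n^{-2},\qquad \sup_{a\neq0}\|Da\|/\|a\|_w\prec1, \tag{9}
$$

where $D$ is replaced by $\tau_kD$ in the case of $U_k$. It remains to prove (9).

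*(ii) The revision $V_k$.* The vector $(\delta_{ij})_{i\ne k}$ is exchangeable, and its coordinates sum to $-\delta_{kj}$. Its second-moment matrix has eigenvalue $\mathbb E\delta_{kj}^2/(n-1)$ on the constants. On their orthogonal complement it has a single eigenvalue, which is at most $\mathbb E\|\delta_{\cdot j}\|^2/(n-2)$. Both are $O_\prec(n^{-2})$, so Jensen's inequality gives $\|\mathbb Ec_jc_j^\top\|\prec n^{-3}$.

Apply Lemma 3.2(b) to $n^2\mathbb E_{k-1}c_jc_j^\top$, and to $c_jc_j^\top/w_j\preceq n^2c_jc_j^\top$. This yields

$$
\Big\|\sum_j\mathbb E_{k-1}c_jc_j^\top\Big\|\prec n^{-2},\qquad \Big\|\sum_ja_jc_j\Big\|\prec\|a\|_w\ \text{ simultaneously in }a. \tag{10}
$$

Restricting to the first $k-1$ coordinates gives (9).

*(iii) The revision $U_k$.* Split $D_j$ into the constant $\bar D_j=\mathbb E_k\delta_{nj}$ and a centered function $D_j^\circ$ of $y_{nj}$. The last $n-k$ coordinates of $c_j$ all equal $n^{-1/2}\bar D_j$. Hence (10) implies

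$$
\tau_k\sum_j\mathbb E_{k-1}\bar D_j^2\prec n^{-2},\qquad \tau_k\Big|\sum_ja_j\bar D_j\Big|^2\prec\|a\|_w^2 .
$$

For the centered parts, Lemma 3.2(a) gives $\|\sum_ja_jD_j^\circ\|\prec\|a\|_w$. It also gives, simultaneously for all $f$ of norm one,

$$
\sum_j\mathbb E_{k-1}(D_j^\circ,f)^2\le\sum_j\mathbb E_{k-1}\|D_j\|^2\operatorname{Var}\mathbb E[f\mid y_{nj}]\prec n^{-2}.
$$

Together these prove (9) for $\tau_kD$. ∎

### 3.2 Theorem 1: the marginal-invariant local law

**Theorem 3.6** (Nonparanormal local Marčenko–Pastur law). *Assume (A1)–(A3). Let $B$ be a deterministic real symmetric matrix with $\|B\|\le1$, and let $u,v$ be deterministic real unit vectors.*

*(i) (Averaged law.) Simultaneously for all $z\in\mathbf D$,*

$$
\frac1p\operatorname{tr}B\{\widehat G(z)-M(z)\}\prec\frac1{n\eta}.
$$

*(ii) (Anisotropic law.) For each fixed $\varepsilon$, simultaneously for all $z\in\mathbf D_\varepsilon$,*

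$$
u^\top\{\widehat G(z)-M(z)\}v\prec\|Mu\|\,\|Mv\|\sqrt{\frac{\operatorname{Im}m(z)}{n\eta}} .
$$

**Remark 3.7** (Scope). Where $\|M\|\lesssim1$, these are the bounds of Knowles and Yin (2017) for independent observations. We assume nothing about the shape of $F_n$, so cusps, small gaps and bounded spikes are allowed. The scale $1/n$ cannot be lowered, because $\operatorname{Im}\widehat m(\hat\lambda_i+i\eta)\ge1/(p\eta)$ while $m$ is bounded away from the origin.

*Proof of Theorem 3.6.* The proof has four stages. The estimate for a single step is stated in Stage A and proved in Section 3.5.

*Stage A: the interpolating resolvents.* Fix $z\in\mathbf D_\varepsilon$ and define

$$
G_k=(H_k+\tau_kbT_k-z)^{-1},\qquad s_k=\langle T_kG_k\rangle,\qquad \Delta_k=s_k-s .
$$

The matrix $G_k$ is complex symmetric, and $\operatorname{Im}G_k^{-1}=-(\eta+\tau_k\rho T_k)$. In particular $\|G_k\|\le1/\eta$ always. The scales at step $k$ are

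$$
h_k=\eta+\tau_k\rho,\qquad K_k=\frac1{nh_k},\qquad \Psi_k=\sqrt{\rho K_k},\qquad \omega_k=\frac1{n-k+1}.
$$

Both $K_k$ and $\Psi_k$ increase with $k$. Lemma 3.1 and $n\eta\rho\ge n^\varepsilon$ give

$$
h_{k-1}\asymp h_k\lesssim\rho\lesssim1,\qquad n^{-1}\lesssim\Psi_k^2\lesssim\omega_k,\qquad \frac{\Psi_k}\rho=\frac{K_k}{\Psi_k}\le n^{-\varepsilon/2}. \tag{11}
$$

Let $\mathcal U$ consist of $e_1,\dots,e_p$ and the two vectors in the theorem. From now on $u,v$ range over $\mathcal U$. Write $\mu_u=\|Mu\|$ and $\mu_j=\|Me_j\|$. Let $\Omega_k\in\mathcal F_k$ be the event that, for all $l\le k$ and all $u,v$,

$$
|u^\top(G_l-M)v|\le n^{\varepsilon/4}\mu_u\mu_v\Psi_l,\qquad |\Delta_l|\le n^{\varepsilon/4}K_l. \tag{12}
$$

We have $G_0-M=-bM(T_0-\Sigma)G_0$ and $\|M\|\|T_0-\Sigma\|\prec1/(n\rho)\lesssim n^{-\varepsilon}$. Hence $\|G_0u\|\prec\mu_u$, and

$$
u^\top(G_0-M)v\prec\mu_u\mu_v/n,\qquad \langle B(G_0-M)\rangle\prec1/n,\qquad \Delta_0\prec1/n. \tag{13}
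$$

So $\Omega_0$ holds with high probability.

Say that an $\mathcal F_k$-measurable variable $\zeta$ has *size $L$ at step $k$* if, on $\Omega_{k-1}$,

$$
\zeta\prec L,\qquad \mathbb E_{k-1}\zeta\prec\omega_kL,\qquad \mathbb E_{k-1}|\zeta|^2\prec\omega_kL^2 .
$$

For martingale differences $X_l$ and $q\ge2$, the Burkholder–Rosenthal inequality (Burkholder, 1973) states that

$$
\mathbb E\Big|\sum_lX_l\Big|^q\le C_q\mathbb E\Big(\sum_l\mathbb E_{l-1}|X_l|^2\Big)^{q/2}+C_q\mathbb E\max_l|X_l|^q .
$$

Since $\sum_l\omega_l\lesssim\log n$, variables $\zeta_l$ of deterministic nondecreasing sizes $L_l\gtrsim1/n$ therefore satisfy

$$
\sum_{l\le k}\zeta_l\mathbf 1_{\Omega_{l-1}}\prec L_k. \tag{14}
$$

**Proposition 3.8** (One step). *Write $G=G_{k-1}$, $T=T_{k-1}$ and $\beta=(1+s_{k-1})^{-1}$. At step $k$ the following hold.*

*(a) The variable $u^\top(G_k-G)v$ has size $\mu_u\mu_v\Psi_k$.*

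*(b) Let $B$ be real symmetric and $\mathcal F_{k-1}$-measurable, with $\|B\|\le1$. Then $\langle TGBG\rangle\prec n\Psi_k^2$ on $\Omega_{k-1}$, and*

$$
\langle B(G_k-G)\rangle-n^{-1}b\beta\,\langle TGBG\rangle\,\Delta_{k-1}
$$

*has size $K_k$.*

*(c) The variable $\langle U_kG_k\rangle$ has size $K_k$.*

*Stage B: summing the steps.* We work on $\Omega_{k-1}$. Part (a), together with (13) and (14), gives

$$
u^\top(G_k-M)v\prec\mu_u\mu_v\Psi_k. \tag{15}
$$

Next, $s_l-s_{l-1}=\langle T_{l-1}(G_l-G_{l-1})\rangle+\langle U_lG_l\rangle$. Apply part (b) to $T_{l-1}/\|T_{l-1}\|$ and use part (c). For $l\le k$ we obtain

$$
\Delta_l=(1+\alpha_l)\Delta_{l-1}+\zeta_l,\qquad \alpha_l=\frac{b\,\langle(T_{l-1}G_{l-1})^2\rangle}{n(1+s_{l-1})}\prec\omega_l, \tag{16}
$$

where $\zeta_l$ has size $K_l$.

To iterate (16) we need a bound on $\alpha_l$ with the exact leading constant. Fix $0<\varepsilon'\le\varepsilon/4$ and put $h_l'=n^{-\varepsilon'}\eta+\tau_l\rho$. With high probability $\|T_l\|\le n^{\varepsilon'}$, and then $\eta+\tau_l\rho T_l\succeq h_l'T_l$. Consequently,

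$$
\operatorname{Im}s_l=\langle T_lG_l^*(\eta+\tau_l\rho T_l)G_l\rangle\ge h_l'\langle T_lG_l^*T_lG_l\rangle\ge h_l'|\langle(T_lG_l)^2\rangle| .
$$

By (2) and (12), $|b|\,|1+s_{l-1}|^{-1}\operatorname{Im}s_{l-1}\le\rho+C|\Delta_{l-1}|$. Since $h'_{l-1}=h_l'+\rho/n$, it follows that

$$
1+|\alpha_l|\le1+\frac{\rho+C|\Delta_{l-1}|}{nh'_{l-1}}\le\frac{h'_{l-1}}{h_l'}\exp\big(Cn^{\varepsilon/2}K_{l-1}^2\big).
$$

Now $\sum_lK_{l-1}^2\le\sum_{i\ge1}(n\eta+i\rho)^{-2}\le(n\eta\rho)^{-1}\le n^{-\varepsilon}$. The ratios telescope and $\varepsilon'$ is arbitrary, so

$$
\prod_{l<i\le k}(1+|\alpha_i|)\prec h_l/h_k .
$$

Put $\Gamma_l=\Delta_0+\sum_{i\le l}\zeta_i$. By (13) and (14), $\Gamma_l\prec K_l$. Solving (16) gives

$$
\Delta_k=\Gamma_k+\sum_{l\le k}\alpha_l\Gamma_{l-1}\prod_{l<i\le k}(1+\alpha_i)\prec K_k+\sum_{l\le k}\omega_lK_l\frac{h_l}{h_k}\prec K_k. \tag{17}
$$

The bounds (15) and (17) are uniform in $k$ and improve on (12). Thus $\mathbb P(\Omega_{k-1}\setminus\Omega_k)$ is smaller than any power of $1/n$, uniformly in $k$. Summing over $k$ shows that $\Omega_n$ holds with high probability.

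For deterministic $B$, (17) shows that the term subtracted in Proposition 3.8(b) is $O_\prec(\omega_kK_k)$. Summing once more, we conclude that

$$
\langle B(G_n-M)\rangle\prec\frac1{n\eta},\qquad u^\top(G_n-M)v\prec\mu_u\mu_v\Psi_n. \tag{18}
$$

*Stage C: removing the mean.* Since $H_n=\widehat S_n+\bar y\bar y^\top$,

$$
\widehat G-G_n=\frac{\widehat G\bar y\bar y^\top\widehat G}{1+\bar y^\top\widehat G\bar y}.
$$

The denominator has imaginary part $\eta\|\widehat G\bar y\|^2$, so $|\operatorname{tr}B(\widehat G-G_n)|\le1/\eta$. With (18), this proves (i) at $z$. In particular, $\langle\Sigma\widehat G\rangle=s+O_\prec(K_n)$ and $\|\widehat G\|_F^2=\eta^{-1}\operatorname{Im}\operatorname{tr}\widehat G\prec n^2\Psi_n^2$.

The ranks depend only on $Y-\mathbf 1\bar y^\top$. Hence $\bar y\sim N(0,\Sigma/n)$ is independent of $\widehat G$. By Gaussian concentration the denominator equals $1/b+O_\prec(\Psi_n)$, and

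$$
u^\top(\widehat G-G_n)v\prec\frac{\|\widehat Gu\|\|\widehat Gv\|}n=\frac{(\operatorname{Im}u^\top\widehat Gu\ \operatorname{Im}v^\top\widehat Gv)^{1/2}}{n\eta}.
$$

Taking $u=v$ and using $n\eta\gtrsim n^\varepsilon$ gives $\operatorname{Im}u^\top\widehat Gu\prec\operatorname{Im}u^\top G_nu\prec\rho\mu_u^2$. The right side above is therefore $O_\prec(\mu_u\mu_v\Psi_n^2)$. This proves (ii) at $z$.

*Stage D: all spectral parameters.* Both sides of both estimates are Lipschitz in $z$, with constants polynomial in $n$, and the right sides are $\gtrsim1/n$. A union bound over a fine net makes the estimates simultaneous on $\mathbf D_\varepsilon$.

Let $z=x+i\eta\in\mathbf D\setminus\mathbf D_\varepsilon$. By continuity and Lemma 3.1, there is $z_*=x+i\eta_*\in\mathbf D_\varepsilon$ with $\eta_*>\eta$ and $n\eta_*\rho(z_*)=n^\varepsilon$. The function $t\mapsto t\operatorname{Im}(\widehat m+m)(x+it)$ is increasing. By (i) at $z_*$, it is $O_\prec(n^{\varepsilon-1})$ for $t\le\eta_*$. The spectral theorem and (3) then give

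$$
\Big|\frac d{dt}\frac1p\operatorname{tr}B(\widehat G-M)(x+it)\Big|\le\frac{\operatorname{Im}(\widehat m+m)(x+it)}t\prec\frac{n^\varepsilon}{nt^2}.
$$

Integrating from $\eta_*$ down to $\eta$ proves (i) with an extra factor $n^\varepsilon$. Since $\varepsilon$ is arbitrary, (i) holds on $\mathbf D$. ∎

### 3.3 Theorem 2: convergence rates, rigidity and delocalization

For real symmetric $B$, let $\widehat\nu_B$ be the measure with mass $p^{-1}\hat u_i^\top B\hat u_i$ at each $\hat\lambda_i$. Thus $\widehat\nu_I=\widehat F$ and $\nu_I=F_n$.

**Theorem 3.9.** *Assume (A1)–(A3).*

*(i) (Stieltjes transform.) For every fixed $\eta_0>0$, $\ \sup_{\operatorname{Im}z\ge\eta_0}|\widehat m(z)-m(z)|\prec1/n$.*

*(ii) (Kolmogorov distance.) For deterministic real symmetric $B$ with $\|B\|\le1$,*

$$
\sup_{x\ge\kappa}|\widehat\nu_B(x,\infty)-\nu_B(x,\infty)|\prec1/n .
$$

*If $\gamma\ne1$, the supremum may be taken over all real $x$.*

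*(iii) (Bulk.) Let $J\subset[\kappa,\kappa^{-1}]$ be a fixed interval of positive length on which $F_n$ has density at least $c>0$. For deterministic unit $u$,*

$$
\max_{i:\,\hat\lambda_i\in J}(u^\top\hat u_i)^2\prec1/n .
$$

*If $\lambda_i^\circ$ lies in a fixed compact subset of the interior of $J$ and $F_n(\lambda_i^\circ,\infty)=i/p$, then $\hat\lambda_i-\lambda_i^\circ\prec1/n$.*

**Remark 3.10** (Comparison with the earlier limit theorem). Part (i) and the Borel–Cantelli lemma recover Theorem 3.4 of Karamikabir and Arashi (2026), without using their perturbation lemma. Their conjecture is written with the limit of $F_n$ in place of $F_n$. Any rate requires the centering used here, or an additional assumption, because $\gamma_n$ and the spectrum of $\Sigma$ may converge arbitrarily slowly.

The exponent in (ii) is optimal. Indeed, $\widehat F$ has jumps of size at least $1/p$, while $F_n$ has no atoms in $(0,\infty)$.

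*Proof of Theorem 3.9.* By Lemma 3.4(b), there is a constant $L_0$ such that, with high probability, $\widehat F$ and $F_n$ are supported in $[0,L_0-1]$. We apply Theorem 3.6 with $\kappa$ as small as needed.

(i) For $|z|\le L_0$ this is Theorem 3.6(i). The function $(z^2-L_0^2)(\widehat m-m)$ is analytic on $|z|\ge L_0$, including at infinity, because both measures have mass one. On the circle $|z|=L_0$ we have $|z^2-L_0^2|=2L_0|\operatorname{Im}z|$.

The function is therefore $O_\prec(1/n)$ on this circle. This follows from Theorem 3.6 and conjugation where $|\operatorname{Im}z|\ge1/n$, and from $|\widehat m-m|\le2$ elsewhere. The maximum principle and $|z^2-L_0^2|\ge\eta_0^2$ prove (i).

(ii) Put $\nu=\widehat\nu_B-\nu_B$, so that $|\nu|\le\widehat F+F_n$, and let $\kappa\le x\le L_0$. Integrate the Stieltjes transform of $\nu$ from $x+i/n$ to $L_0+i/n$. Deforming the path through $x+i$ and $L_0+i$ shows, by Theorem 3.6(i), that the integral is $O_\prec(1/n)$. Its imaginary part is $\pi\int f\,d\nu$, where

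$$
f(\lambda)=\frac1\pi\int_x^{L_0}\frac{n^{-1}\,dt}{(\lambda-t)^2+n^{-2}} .
$$

The smoothing error satisfies

$$
|f(\lambda)-\mathbf 1_{(x,L_0]}(\lambda)|\lesssim\sum_{t\in\{x,L_0\}}\frac1{1+n|\lambda-t|}\le\frac1n\sum_{t\in\{x,L_0\}}\Big(1+\int_{1/n}^1\frac{d\eta}{(\lambda-t)^2+\eta^2}\Big).
$$

Since $\operatorname{Im}(\widehat m+m)\prec1$ on $\mathbf D$, the integral of the right side against $\widehat F+F_n$ is $O_\prec(1/n)$. This proves the first claim.

If $\gamma\ne1$, take $\kappa<\sigma_{\min}(1-\sqrt\gamma)^2$. For large $n$ we then have $F_n(0,\kappa]=0$ and $pF_n(\kappa,\infty)=\min(n,p)\ge\operatorname{rank}\widehat S_n$. The first claim shows that $\widehat F(0,\kappa]\prec1/n$, which covers $0\le x<\kappa$. For $x<0$, both terms equal $p^{-1}\operatorname{tr}B$.

(iii) Take $z=\hat\lambda_i+i\eta$ with $\hat\lambda_i\in J$ and $\eta=n^{-1+2\varepsilon}$. Then $\operatorname{Im}m\asymp1$, so $z\in\mathbf D_\varepsilon$ and $\|Mu\|\lesssim1$. Theorem 3.6(ii) gives $(u^\top\hat u_i)^2\le\eta\operatorname{Im}u^\top\widehat Gu\prec\eta$, and $\varepsilon$ is arbitrary. Rigidity follows from (ii) with $B=I$ and $x=\lambda_i^\circ\pm n^{-1+\varepsilon}$. ∎

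### 3.4 Theorem 3: the loss of nonlinear shrinkage

For $d:[0,\infty)\to\mathbb R$, put $\widehat\Sigma_d=\sum_id(\hat\lambda_i)\hat u_i\hat u_i^\top$. Let $\mathcal B_L$ be the class of functions whose supremum norm and total variation are at most $L$.

**Theorem 3.11.** *Assume (A1)–(A3) with $\gamma\ne1$, and put $\mathcal R_n^*=p^{-1}\operatorname{tr}\Sigma^2-\int(d_n^*)^2dF_n$. For fixed $L$,*

$$
\sup_{d\in\mathcal B_L}\Big|\frac1p\|\widehat\Sigma_d-\Sigma\|_F^2-\mathcal R_n^*-\int(d-d_n^*)^2\,dF_n\Big|\prec\frac1n .
$$

*Proof.* Expanding the squares shows that the expression inside the absolute value equals

$$
\int d(\lambda)^2\,(\widehat F-F_n)(d\lambda)-2\int d(\lambda)\,(\widehat\nu_\Sigma-\nu_\Sigma)(d\lambda).
$$

By Theorem 3.9(ii), both signed measures give mass $O_\prec(1/n)$ to all intervals simultaneously. The total variations of $d$ and $d^2$ are at most $L$ and $2L^2$. Integration by parts completes the proof. ∎

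Because the bound is uniform, $d$ may depend on the data. It covers every bounded monotone rule, including the isotonized MENS rule capped at a fixed level.

### 3.5 Deferred proofs

#### 3.5.1 Proof of Proposition 3.8

All estimates are on $\Omega_{k-1}$. We drop the index $k$ from $h,K,\Psi,\omega,\tau,q,V,U$. Put

$$
N=V+\tau bU,\qquad W=N-\frac bnT,\qquad \widetilde G=(G^{-1}+W)^{-1}.
$$

Then $G_k^{-1}=\widetilde G^{-1}+qq^\top$. With $\tilde g=\widetilde Gq$ and $\tilde\beta=(1+q^\top\widetilde Gq)^{-1}$, the resolvent and Sherman–Morrison identities give

$$
G_k=\widetilde G-\tilde\beta\tilde g\tilde g^\top,\qquad \widetilde G-G=-GW\widetilde G=-GWG+GW\widetilde GWG. \tag{19}
$$

Note that $\tilde\beta=1-q^\top G_kq$ has polynomially bounded moments. Since $\|T\|\prec1$ and $\|a\|/n\le\|a\|_w$, the bounds (7) and (8) hold for $W$. Also $\|W\|\prec n^{-1/2}$.

Define $\theta^2=n\sum_jw_j\mu_j^2$. By (4), (11) and Lemma 3.1,

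$$
1\lesssim\theta\prec\rho^{-1},\qquad \theta\Psi\prec n^{-\varepsilon/2},\qquad \mathbb E_{k-1}\theta^2\prec1. \tag{20}
$$

*Step 1: resolvent bounds.* Let $A$ be $G$ or $\widetilde G$. By Lemma 3.4(b), $-\operatorname{Im}A^{-1}\succeq chI$ with high probability, for a constant $c>0$. On this event,

$$
h\|a\|^2\lesssim|a^*A^{-1}a|\ \text{ for all }a,\qquad \|A\|\lesssim1/h,\qquad h\|Au\|^2\lesssim\operatorname{Im}u^\top Au. \tag{21}
$$

We claim that

$$
\|Au\|\prec\sqrt n\,\Psi\mu_u,\qquad \|Au\|_w\prec\mu_u/\sqrt n,\qquad \|A\|_F\prec n\Psi. \tag{22}
$$

The third bound follows from the first, since $\sum_j\mu_j^2\asymp n$.

For $A=G$, (11), (12) and Lemma 3.1 give $\operatorname{Im}u^\top Gu\lesssim\rho\mu_u^2$. With (21), this proves the first bound. The second follows from (4), (20) and

$$
\|Gu\|_w\le\|Mu\|_w+n^{\varepsilon/4}\Psi\mu_u\theta/\sqrt n .
$$

For $A=\widetilde G$, let $\Lambda=\max_{u,v\in\mathcal U}|u^\top(\widetilde G-G)v|/(\mu_u\mu_v)$. The same two arguments give

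$$
\|\widetilde Gv\|\prec\sqrt n\,\Psi\mu_v(1+\Lambda/\rho),\qquad \|\widetilde Gv\|_w\prec n^{-1/2}\mu_v(1+\Lambda/\rho).
$$

Applying (8) to $(Gu)^\top W(\widetilde Gv)$ yields $\Lambda\prec\Psi(1+\Lambda/\rho)$. Because $\Psi/\rho\le n^{-\varepsilon/2}$, we obtain

$$
\Lambda\prec\Psi. \tag{23}
$$

This proves (22) for $\widetilde G$.

*Step 2: the new row.* Call a vector $a$ *$\ell$-flat* if $a_j\prec\ell\mu_j$ for all $j$. Then $\|a\|\prec\sqrt n\,\ell$ and $\|a\|_w\prec\theta\ell/\sqrt n$. If $a$ is $\ell$-flat and $a'$ is $\ell'$-flat, (8) gives

$$
|a^\top Wa'|+\tau|a^\top Ua'|\prec\theta\ell\ell'. \tag{24}
$$

No independence is needed here, because (8) holds for all vectors at once.

Put $g=Gq$ and $r=g-\tilde g=\widetilde GWg=GW\tilde g$. Lemma 3.4(a) and (22) give $u^\top g\prec\mu_u\Psi$. Then (8), (20) and (22) give

$$
u^\top r=(\widetilde Gu)^\top Wg\prec\mu_u(\theta\Psi^2+\Psi)\prec\mu_u\Psi .
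$$

In particular, $g$, $r$ and $\tilde g$ are $\Psi$-flat. By (21) and (24),

$$
h\|r\|^2\prec|r^*Wg|\prec\theta\Psi^2,\qquad q^\top(G-\widetilde G)q=g^\top W\tilde g\prec\theta\Psi^2. \tag{25}
$$

The variable $\chi=q^\top Gq-s_{k-1}$ is conditionally centered, and $\chi\prec\Psi$ by Lemma 3.4(a). By (2), (11) and (12), we have $|\beta|\asymp1$ and $b-\beta=b\beta\Delta_{k-1}=O(\Psi)$. Consequently,

$$
\tilde\beta=\beta-\beta^2\chi+O_\prec(\theta\Psi^2)=b+O_\prec(\Psi). \tag{26}
$$

*Step 3: proof of (a).* By (7) and (22),

$$
\mathbb E_{k-1}\|WGu\|^2\prec\mu_u^2\Psi^2/n,\qquad \mathbb E_{k-1}\|WG\|_F^2\prec\Psi^2. \tag{27}
$$

The rank-one term in (19) contributes $O_\prec(\mu_u\mu_v\Psi^2)$ to $u^\top(G_k-G)v$. The other term is $O_\prec(\mu_u\mu_v\Psi)$ by (23). It is also bounded by $\|WGu\|\|\widetilde Gv\|$, so its conditional second moment is $O_\prec(\mu_u^2\mu_v^2\Psi^4)$. As $\Psi^2\lesssim\omega$, only the conditional mean remains to be checked.

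Use the second-order expansion in (19), with (6), (21), (22) and (27). Since $K\le\Psi$, this gives

$$
\mathbb E_{k-1}u^\top(\widetilde G-G)v=\frac bnu^\top GTGv+O_\prec(\mu_u\mu_v\Psi^3).
$$

Next, $|u^\top r|\le\|WGu\|\|\tilde g\|$, so $\mathbb E_{k-1}|u^\top r|\prec\mu_u\Psi^2$. With (26) and $\mathbb E_{k-1}qq^\top=T/n$, we get

$$
\mathbb E_{k-1}\big[\tilde\beta(u^\top\tilde g)(v^\top\tilde g)\big]=\frac bnu^\top GTGv+O_\prec(\mu_u\mu_v\Psi^3).
$$

The leading terms cancel in (19), which proves (a).

*Step 4: proof of (b).* Put $C=GBG$ and $Q=\langle TC\rangle$. By (21) and (22), $\|C\|_F\prec n\Psi/h$, and the trace norm of $C$ is $O_\prec(n^2\Psi^2)$. Hence $Q\prec n\Psi^2\lesssim1/h$. By (19),

$$
\operatorname{tr}B(G_k-G)-(b-\beta)Q=-\operatorname{tr}CN+J_1-J_2,
$$

where

$$
J_1=\operatorname{tr}BGW\widetilde GWG,\qquad J_2=\tilde\beta\,\tilde g^\top B\tilde g-\beta Q .
$$

It suffices to show that each of the three terms on the right has size $1/h$.

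First we give a pathwise bound. For $A\in\{G,\widetilde G\}$, write $\operatorname{tr}BGWA=\sum_l(GBe_l)^\top W(Ae_l)$. By (22),

$$
\sum_l\|GBe_l\|_w^2=\sum_jw_j\|BGe_j\|^2\prec\theta^2\Psi^2,\qquad \sum_l\|Ae_l\|_w^2\prec\theta^2\Psi^2 .
$$

Now (8), Cauchy–Schwarz and (20) give

$$
\operatorname{tr}BGWA\prec n\theta\Psi^2=\theta\rho/h\prec1/h .
$$

Since $\operatorname{tr}CN=\operatorname{tr}BGWG+bQ$ and $J_1=\operatorname{tr}BGW(G-\widetilde G)$, both are $O_\prec(1/h)$.

By (6), $\operatorname{tr}CN$ has conditional mean $O_\prec(\Psi^2)$ and conditional second moment $O_\prec(\Psi^2/h^2)$. Also $J_1\prec\|WG\|_F^2/h$, so (27) gives $\mathbb E_{k-1}|J_1|\prec\Psi^2/h$. Combining this with the pathwise bound gives $\mathbb E_{k-1}|J_1|^2\prec\Psi^2/h^2$. These two terms therefore have size $1/h$.

For $J_2$, substitute $\tilde g=g-r$ and use $r=GW\tilde g$ in the cross term:

$$
\tilde g^\top B\tilde g=q^\top Cq-2(Cq)^\top W\tilde g+r^\top Br .
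$$

We have $\|Ce_j\|\prec\sqrt n\,\Psi\mu_j/h$, so $Cq$ is $(\Psi/h)$-flat by Lemma 3.4(a). By (24) and (25), the last two terms are $O_\prec(\theta\Psi^2/h)$. The variable $\chi'=q^\top Cq-Q$ is conditionally centered and $O_\prec(\Psi/h)$. With (26),

$$
J_2=\beta\chi'-\beta^2Q\chi+O_\prec(\theta\Psi^2/h).
$$

By (20), $J_2\prec\Psi/h$ and $\mathbb E_{k-1}J_2\prec\Psi^2/h$. This proves (b).

*Step 5: proof of (c).* We may assume $k<n$. By (19),

$$
\langle UG_k\rangle=\langle UG\rangle+\langle U(\widetilde G-G)\rangle-n^{-1}\tilde\beta\,\tilde g^\top U\tilde g .
$$

By (6) and (22), the first term is $O_\prec(n^{-1/2}\Psi)$, and $n^{-1/2}\Psi=\sqrt{\rho h}\,K\lesssim K$. By (6), (21) and (22), its conditional mean is $O_\prec(K/n)$ and its conditional second moment is $O_\prec(\Psi^2/n^2)$.

The second term is at most

$$
n^{-1}\|U\|_F\|\widetilde G\|\|WG\|_F\prec n^{-1/2}K\|WG\|_F\prec\Psi K .
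$$

By (27), its conditional second moment is $O_\prec(K^2\Psi^2/n)=O_\prec(\omega^2K^2)$. This also bounds its conditional mean by $O_\prec(\omega K)$.

By (24) and (20), the third term is

$$
O_\prec\Big(\frac{\theta\Psi^2}{n\tau}\Big)=O_\prec\Big(\frac{\theta\rho K}{n-k}\Big)=O_\prec(\omega K).
$$

All three terms have size $K$. ∎

## 4 Discussion and Conclusion

Under a Gaussian copula, the normal-scores covariance obeys the local law of the unobserved Gaussian sample covariance, whatever the marginals. Ranking moves the matrix by at least order $n^{-1/2}$ in operator norm. Yet its eigenvalue counts, away from the origin, stay within $n^\varepsilon$ of the Marčenko–Pastur prediction.

The results have three limitations. They do not cover the hard edge at the origin when $\gamma=1$. They require a bounded latent spectrum, which excludes pervasive factors. Finally, Theorem 3.11 reduces the excess loss of a feasible rule to $\int(d-d_n^*)^2dF_n$, but it does not bound this integral for the kernel estimate used in MENS.

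A counting error of $n^\varepsilon$ also leaves the outermost eigenvalues undetermined on their natural scale. We expect the following statement, which we have not proved.

**Conjecture 4.1** (Edge rigidity). *If the right edge $\lambda_+$ of $F_n$ is regular in the sense of Knowles and Yin (2017), then $\hat\lambda_1-\lambda_+\prec n^{-2/3}$.*
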